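# Strong convergence of the steepest descent method with inexact line searches for convex objectives with thin level sets in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex, Fréchet differentiable functional on a real Banach space. Suppose that, near one minimizer, some Bernstein width of the level sets of $f$ satisfies a Dini condition. We prove that every steepest descent sequence with the Goldstein, Wolfe, strong Wolfe or Armijo rule then has finite length and converges strongly to a minimizer. For these four rules, this removes reflexivity and uniform continuity of the derivative from the theorem of Gallego, Quintero and Riano. It also allows uniform convexity to be replaced by, for instance, a local Gårding inequality, so the minimizer need not be unique. For the Goldstein and Wolfe rules the Dini condition is sharp, already in a uniformly convex and uniformly smooth renorming of $\ell^2$.

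**AMS subject classifications:** 90C25, 46N10, 65K10, 41A46

**Key words:** descent methods, line search, Gårding inequality, Bernstein width, finite length

## 1. Introduction

Many convex variational problems are uniformly convex only up to lower order terms. Neumann problems are the standard example. Their solutions need not be unique, so a minimizing sequence can move along the solution set without converging. We ask how much uniform convexity is needed to prevent this for the steepest descent method in a Banach space.

Gallego, Quintero and Riano [7] proved strong convergence for two exact and four inexact step-size rules. They assume that the space is reflexive, that $f'$ is uniformly continuous on bounded sets (on the whole space for the Armijo rule), and that for some $C>0$ and $p>1$
$$\|v-v'\|^p\le C\langle f'(v)-f'(v'),v-v'\rangle \tag{1}$$
for all $v,v'$. They leave the nonreflexive case open. Related results in Banach spaces are in [9, 16].

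Without uniqueness of the minimizer, three kinds of argument are available.

- Quasi-Fejér monotonicity [5, 6] needs an inner product, and in infinite dimension it gives weak convergence.
- Łojasiewicz inequalities give finite length. They follow from analyticity [1], combined with a Fredholm Hessian in infinite dimension [13], or from growth of $f$ away from the solution set [3]. They can fail for smooth convex functions of two variables [3, 4]. The recent finite length theorem of Richtárik and Qian [12], for general norms in finite dimension, also assumes a growth condition.
- Bounded self-contracted curves have finite length in finite dimension [8, 14]. However, steepest descent steps in a general norm can increase the distance to the solution [12].

We use a different hypothesis. Let $w_n(t)$ be the $n$-th Bernstein width of the part of the level set $\{f\le\min f+t\}$ lying in a fixed ball around one minimizer. Roughly, it measures how far this set is from being $n$-dimensional. Our main result, Theorem 2, states that if $f$ is convex and Fréchet differentiable and
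$$\int_0^1 \frac{w_n(t)}{t}\,dt<\infty\quad\text{for some }n, \tag{2}$$
then the four inexact rules give sequences of finite length, from every starting point and in every Banach space.

Inequality (1) gives (2) with $n=0$. For $n\ge1$, condition (2) leaves $n$ directions unrestricted, and these may change with the level $t$. It holds trivially in finite dimension, but in general it provides no fixed finite-dimensional reduction (Example 2). Theorem 3 and Corollary 2 show that (2) is sharp for the Goldstein and Wolfe rules. Theorem 2 does not extend to exact line search, by a planar example of Bolte and Pauwels [4].

Section 2 recalls the step-size rules, and Section 3 discusses the assumptions. Convergence is proved in Section 4 and sharpness in Section 5. The appendix verifies some sufficient conditions for (2).

## 2. Convex optimization in Banach space

Let $E$ be a real Banach space with dual $E'$ and pairing $\langle\cdot,\cdot\rangle$. Closed balls are denoted by $B(z,R)$, and Euclidean norms by $|\cdot|$. To minimize $f:E\to\mathbb R$ we use iterations
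$$u_{k+1}=u_k+\alpha_ks_k,\qquad \alpha_k>0 .$$

**Definition 1.** Let $\theta\in(0,1]$. A vector $s$ is a *$\theta$-steepest direction* at $v$ if $\|s\|=1$ and $\langle f'(v),s\rangle\le-\theta\|f'(v)\|$.

The directions used in [7] are those with $\theta=1$. They may fail to exist in a nonreflexive space, whereas directions with $\theta<1$ always exist.

Put $\phi_k(\alpha)=f(u_k+\alpha s_k)$ and fix $\sigma\in(0,\frac12)$. Each rule below requires $\alpha=\alpha_k$ to satisfy
$$\phi_k(\alpha)\le\phi_k(0)+\sigma\alpha\phi_k'(0). \tag{3}$$

1. *Goldstein rule*: in addition, $\phi_k(\alpha_k)\ge\phi_k(0)+(1-\sigma)\alpha_k\phi_k'(0)$.
2. *Wolfe rule*: in addition, $\phi_k'(\alpha_k)\ge\beta\phi_k'(0)$, where $\beta\in(\sigma,1)$.
3. *Strong Wolfe rule*: in addition, $|\phi_k'(\alpha_k)|\le\beta|\phi_k'(0)|$, where $\beta\in(\sigma,1)$.
4. *Armijo rule*: $\alpha_k$ is the largest of the numbers $\beta^m|\phi_k'(0)|$, $m=0,1,\dots$, that satisfies (3), where $\beta\in(0,1)$.

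## 3. General assumptions

**Assumption 1.** The functional $f:E\to\mathbb R$ is convex and Fréchet differentiable.

The derivative of such a functional is norm continuous [10, Chapter 2], though not necessarily uniformly continuous on bounded sets. When $f$ has a minimizer, we write
$$L_t=\{v\in E: f(v)\le\min f+t\}.$$

**Definition 2** (see [11])**.** Let $C\subset E$ be nonempty, bounded and convex, and let $n\ge0$. The *Bernstein width* $b_n(C)$ is the supremum of all $r\ge0$ such that $C-C$ contains the ball of radius $r$ of some $(n+1)$-dimensional subspace of $E$. If $\dim E\le n$, we set $b_n(C)=0$.

The widths are monotone and positively homogeneous in $C$, and $\operatorname{diam}C=b_0(C)\ge b_1(C)\ge\cdots$.

**Assumption 2.** There are a minimizer $z$ of $f$, a radius $R>0$ and an integer $n\ge0$ such that
$$w_n(t):=b_n\big(L_t\cap B(z,R)\big)$$
satisfies $\int_0^1w_n(t)\,dt/t<\infty$.

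**Lemma 1.** *Let $f$ satisfy Assumption 1 and have a minimizer $z$. Each of the following conditions implies Assumption 2. Here $C,R>0$ and $p>1$ are constants.*

1. *For some $n$, every $(n+1)$-dimensional subspace contains a vector $h\ne0$ such that (1) holds for all $v,v'\in B(z,R)$ with $v-v'\in\mathbb Rh$.*
2. *There is a compact linear operator $T$ from $E$ into a Banach space such that the Gårding inequality*
$$\|v-v'\|^p\le C\langle f'(v)-f'(v'),v-v'\rangle+\|T(v-v')\|^p \tag{4}$$
*holds for all $v,v'\in B(z,R)$.*
3. *$E$ is a Hilbert space, $f$ is $C^2$ near $z$, and $f''(z)$ is a Fredholm operator.*

The proof is in the appendix. The first condition is an analogue for functionals of Sullivan's $k$-uniform rotundity of norms [15].

**Example 1.** Let $\Omega$ be a bounded Lipschitz domain, $p\ge2$ and $E=W^{1,p}(\Omega;\mathbb R^m)$. Let
$$f(v)=\frac1p\int_\Omega|\nabla v|^p+G(v),$$
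where $G$ is any convex Fréchet differentiable functional. Then (4) holds with $T$ the embedding into $L^p$. Thus Assumption 2 holds whenever $f$ has a minimizer.

**Example 2.** The unrestricted directions can move with the level. Put $r_1=\frac12$ and $r_{m+1}=r_me^{-1/r_m}$, and define on $\ell^2$
$$f(x)=\sum_{m\ge1}\Big[(r_{m+1}/r_m)^2x_m^2+(|x_m|-r_m)_+^2\Big].$$
If $r_{m+1}\le\sqrt t<r_m$, every point of $L_t$ is within distance
$$3\sqrt t+\sum_{i:\ \sqrt t<r_{i+1}}\sqrt t\;r_i/r_{i+1}$$
of the line $\mathbb Re_m$. The $i$-th term has integral $2r_i$ with respect to $dt/t$, so Assumption 2 holds with $n=1$.

For the same $t$ we have $r_me_m\in L_t$, and this range of $t$ has $dt/t$-measure $2/r_m$. Every compact operator $T$ satisfies $Te_m\to0$. Hence no estimate $\|h\|\le\|Th\|+\rho(t)$ can hold on the sets $L_t$ with $T$ compact and $\int_0^1\rho(t)\,dt/t<\infty$.

## 4. Convergent steepest descent algorithm

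**Algorithm 1.** Fix $\theta\in(0,1]$, one of the four rules, and $u_0\in E$. While $f'(u_k)\ne0$:

1. take a $\theta$-steepest direction $s_k$ at $u_k$;
2. take $\alpha_k$ according to the rule;
3. set $u_{k+1}=u_k+\alpha_ks_k$.

If the algorithm stops, it has found a minimizer, and we continue the sequence as a constant. With $g_k=f'(u_k)$ and $\gamma=\sigma\theta$, condition (3) gives
$$f(u_k)-f(u_{k+1})\ge\gamma\alpha_k\|g_k\|,\qquad \alpha_k=\|u_{k+1}-u_k\|. \tag{5}$$

As in [2, 8], we regard the iterates as points following a decreasing family of convex sets. We first prove two lemmas leading to an inequality for such families. The first lemma is finite-dimensional.

**Lemma 2.** *Let $S\subset\mathbb R^n$ be nonempty, compact and convex, and let $\varepsilon>0$. There is a constant $A(S,\varepsilon)$ with the following property. Let $a_0\le\dots\le a_{N+1}$ be continuous concave functions on $S$, and put*
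$$U_j(x)=\max_{s\in S}\,\big(s\cdot x+a_j(s)\big),\qquad H=\max_S\,(a_{N+1}-a_0).$$
*Then, for all $x_0,\dots,x_N\in\mathbb R^n$,*
$$\sum_{j=0}^N(U_{j+1}-U_j)(x_j)\le\varepsilon\sum_{j=0}^{N-1}|x_{j+1}-x_j|+A(S,\varepsilon)H .$$

**Proof.** We use induction on $\dim S$. If $S$ is a point, the left side equals $H$.

Let $\dim S\ge1$, and write $\Lambda=\sum_{j<N}|x_{j+1}-x_j|$. In the affine hull of $S$, take a grid of cubes of diameter $\varepsilon/4$ with a vertex in $S$. Let $S_1,\dots,S_q$ be the nonempty intersections of $S$ with the hyperplanes of the grid. They have smaller dimension than $S$. Define $U_j^i$ like $U_j$, with the maximum taken over $S_i$, and put
$$V_j=\max_iU_j^i,\qquad W_j=U_j-V_j .$$

We claim that $W_j$ is $\varepsilon/4$-Lipschitz. Fix $x$. Let $s$ and $s'$ maximize the concave function $\zeta\mapsto\zeta\cdot x+a_j(\zeta)$ over $S$ and over $\bigcup_iS_i$, respectively. Take a closed cube of the grid containing $s$. Since $s'$ is not interior to this cube, the segment $[s,s']$ meets its boundary at some point $s''$. Then $s''\in\bigcup_iS_i$, and by concavity $s''$ is also a maximizer over this union. Thus
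$$s\in\partial U_j(x),\qquad s''\in\partial V_j(x),\qquad |s-s''|\le\varepsilon/4 .$$
The convex Lipschitz functions $U_j$ and $V_j$ are differentiable almost everywhere. So $|\nabla W_j|\le\varepsilon/4$ almost everywhere, which proves the claim.

Summation by parts now gives
$$\begin{aligned}\sum_{j=0}^N(W_{j+1}-W_j)(x_j)&=W_{N+1}(x_N)-W_0(x_0)+\sum_{j=1}^N\big(W_j(x_{j-1})-W_j(x_j)\big)\\&\le(W_{N+1}-W_0)(x_0)+\tfrac\varepsilon2\Lambda\ \le\ H+\tfrac\varepsilon2\Lambda ,\end{aligned}$$
because $U_{N+1}-U_0\le H$ and $V_{N+1}\ge V_0$.

All increments $U^i_{j+1}-U^i_j$ are nonnegative, so $V_{j+1}-V_j\le\sum_i(U^i_{j+1}-U^i_j)$. The induction hypothesis, with $\varepsilon/(2q)$ on each $S_i$, yields
$$\sum_{j=0}^N(V_{j+1}-V_j)(x_j)\le\tfrac\varepsilon2\Lambda+H\sum_{i=1}^qA\big(S_i,\tfrac{\varepsilon}{2q}\big).$$
Adding the two estimates completes the proof. □

The second lemma equips nested sets in a Banach space with $n$ moving coordinates whose total change is bounded. For a single set, the greedy selection used here is the classical device of Mityagin and Henkin for comparing widths (see [11]). We have to make the selections compatible along the whole family.

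**Lemma 3.** *For every $n\ge1$ there is $M=M(n)$ with the following property. Let $C_0\supset\dots\supset C_{N+1}$ be nonempty bounded convex subsets of $E$, and put $K_j=C_j-C_j$. There are linear maps $P_j:E\to\mathbb R^n$, $0\le j\le N+1$, with $\|P_j\|\le M$, such that*
$$\|h\|\le M|P_jh|+Mb_n(C_j)\qquad(h\in K_j), \tag{6}$$
$$\sum_{j=0}^N\ \sup_{h\in K_{j+1}}|P_{j+1}h-P_jh|\le M\operatorname{diam}C_0 . \tag{7}$$

**Proof.** We construct successively finer partitions $\mathcal P_0,\dots,\mathcal P_{n+1}$ of $\{0,\dots,N+1\}$ into intervals. Each $I\in\mathcal P_i$ will carry a number $r_I\ge0$ and a projection $\Pi_I$ of $E$ onto a subspace $Z_I$ such that, for $j\in I$,
$$\|\Pi_I\|\le2^i,\qquad\Pi_IK_j\subset3^iK_j,\qquad K_j\cap Z_I\subset B(0,r_I). \tag{8}$$
The partition $\mathcal P_0$ has one interval, with $r_I=\operatorname{diam}C_0$ and $\Pi_I$ the identity.

Let $J\in\mathcal P_{i-1}$. The function
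$$\mu(j)=\sup\{\|h\|:h\in K_j\cap Z_J\}$$
is nonincreasing on $J$ and at most $r_J$. For $a=0,1,\dots$, the indices with $2^{-a-1}r_J<\mu(j)\le2^{-a}r_J$ form an interval $I$, to which we assign $r_I=2^{-a}r_J$. The indices with $\mu(j)=0$ form an interval with $r_I=0$. The nonempty intervals so obtained, for all $J$, make up $\mathcal P_i$. Since $\sum_{I\subset J}r_I\le2r_J$,
$$\sum_{I\in\mathcal P_i}r_I\le2^i\operatorname{diam}C_0 . \tag{9}$$

If $r_I=0$, put $\xi_I=0\in E'$ and $\Pi_I=\Pi_J$. Otherwise choose $h_I\in K_{\max I}\cap Z_J$ with $\|h_I\|>r_I/2$, and a norm-one functional $\psi$ with $\psi(h_I)=\|h_I\|$. Put
$$\xi_I=\psi\circ\Pi_J,\qquad\Pi_Ih=\Pi_Jh-\xi_I(h)\frac{h_I}{\|h_I\|}.$$
Then $\|\xi_I\|\le2^{i-1}$, and $\Pi_I$ is a projection onto $Z_J\cap\ker\psi$ of norm at most $2^i$.

For $j\in I$ and $h\in K_j$ we have $\Pi_Jh\in3^{i-1}(K_j\cap Z_J)$, and hence
$$|\xi_I(h)|\le\|\Pi_Jh\|\le3^{i-1}r_I . \tag{10}$$
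The set $K_j$ is convex and symmetric, and it contains $h_I$ when $r_I>0$. Therefore $\Pi_Ih\in(3^{i-1}+2\cdot3^{i-1})K_j$. The last property in (8) follows from $Z_I\subset Z_J$. This completes the construction.

Given $j$, let $I_i\in\mathcal P_i$ be the interval containing $j$, and set
$$P_j=(\xi_{I_1},\dots,\xi_{I_n}).$$
Then $\|P_j\|\le2^n$. The $i$-th coordinates of $P_j$ and $P_{j+1}$ differ only if $j$ and $j+1$ lie in adjacent intervals $I,I'\in\mathcal P_i$. By (10), the difference is then at most $3^{i-1}(r_I+r_{I'})$ on $K_{j+1}$. So (7) follows from (9).

To prove (6), put $r=r_{I_{n+1}}$. For $h\in K_j$, (10) gives
$$\|h\|\le\sum_{i=1}^n|\xi_{I_i}(h)|+\|\Pi_{I_n}h\|\le\sqrt n\,|P_jh|+3^nr .$$
Suppose that $r>0$. Then $r_{I_i}\ge r$ for $1\le i\le n+1$, so the vectors $h_i=h_{I_i}\in K_j$ are defined and $\|h_i\|>r/2$.

We have $\xi_{I_i}(h_i)=\|h_i\|$ and $\xi_{I_i}(h_l)=0$ for $l\ne i$. For $l>i$ this is because $h_l\in Z_{I_i}$. For $l<i$ it is because $\Pi_{I_l}$, and hence each later projection, annihilates $h_l$. Thus the $h_i$ span a subspace of dimension $n+1$, and every $v=\sum c_ih_i$ satisfies
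$$\sum_i|c_i|=\sum_i\frac{|\xi_{I_i}(v)|}{\|h_i\|}\le\frac{2^{n+2}\|v\|}r .$$
Consequently $K_j$ contains the ball of radius $2^{-n-2}r$ of this subspace. So $r\le2^{n+2}b_n(C_j)$, and (6) follows. □

**Proposition 1.** *For $n\ge0$ and $\varepsilon>0$ there is a constant $A=A(n,\varepsilon)$, independent of $E$ and $N$, with the following property. If $C_0\supset\dots\supset C_{N+1}$ are nonempty bounded convex subsets of $E$ and $y_j\in C_j$, then*
$$\sum_{j=0}^N\operatorname{dist}(y_j,C_{j+1})\le\varepsilon\sum_{j=0}^{N-1}\|y_{j+1}-y_j\|+A\Big(\operatorname{diam}C_0+\sum_{j=0}^Nb_n(C_j)\Big).$$

**Proof.** For $n=0$, use $\operatorname{dist}(y_j,C_{j+1})\le b_0(C_j)$. Let $n\ge1$. After a translation we have $0\in C_{N+1}$, so $C_j\subset K_j$. Take $P_j$ from Lemma 3, and let $\eta_j$ be the $j$-th term of the sum in (7).

On the closed unit ball $S$ of $\mathbb R^n$ define
$$a_j(s)=\sum_{i<j}\eta_i-\sup_{v\in C_j}s\cdot P_jv .$$
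These functions are continuous and concave. The definition of $\eta_j$ gives $a_j\le a_{j+1}$, and $a_{N+1}-a_0\le2M\operatorname{diam}C_0$. The corresponding functions in Lemma 2 are
$$U_j(x)=\operatorname{dist}(x,P_jC_j)+\sum_{i<j}\eta_i .$$
At $x_j=P_jy_j$ we obtain, using (6) in the last step,
$$\begin{aligned}(U_{j+1}-U_j)(x_j)&=\operatorname{dist}(x_j,P_{j+1}C_{j+1})+\eta_j\\&\ge\operatorname{dist}(x_j,P_jC_{j+1})\\&\ge M^{-1}\operatorname{dist}(y_j,C_{j+1})-b_n(C_j).\end{aligned}$$
Moreover, $|x_{j+1}-x_j|\le M\|y_{j+1}-y_j\|+\eta_j$. Apply Lemma 2 with $\varepsilon/M^2$ in place of $\varepsilon$, and use (7). □

We return to the algorithm. Convergence of the values follows by a variant of classical arguments (compare [9, 17]). The weights $D_k$ used in the proof also occur in [12].

**Theorem 1.** *Under Assumption 1, every sequence generated by Algorithm 1 satisfies $f(u_k)\to\inf f$.*

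**Proof.** Otherwise there are $v\in E$ and $a>0$ with $f(u_k)\ge f(v)+a$ for all $k$. Put $D_k=\|u_0-v\|+\sum_{i<k}\alpha_i$. By convexity,
$$a\le\langle g_k,u_k-v\rangle\le\|g_k\|D_k .$$
So (5) gives $\sum\alpha_k/D_k<\infty$, and $D_k=D_0\prod_{i<k}(1+\alpha_i/D_i)$ is bounded. It follows that $(u_k)$ converges, that $\alpha_k\to0$, and that $|\phi_k'(0)|\ge\theta\|g_k\|$ is bounded away from zero.

Since $f'$ is continuous at the limit of $(u_k)$, for all positive $\tau_k\to0$ we have
$$\frac{\phi_k'(\tau_k)}{\phi_k'(0)}\to1,\qquad\frac{\phi_k(\tau_k)-\phi_k(0)}{\tau_k\phi_k'(0)}\to1 .$$
For $\tau_k=\alpha_k$, both Wolfe rules bound the first quotient by $\beta$, and the Goldstein rule bounds the second by $1-\sigma$. Under the Armijo rule, $\alpha_k<|\phi_k'(0)|$ for large $k$. Then the trial step $\tau_k=\alpha_k/\beta$ was rejected, so the second quotient is less than $\sigma$. Each case is a contradiction. □

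If $f$ has a minimizer and $\operatorname{diam}L_t\to0$ as $t\to0$, Theorem 1 already gives strong convergence. Our main theorem does not require the level sets to shrink to a point.

**Theorem 2.** *Let $E$ be a real Banach space, and let $f$ satisfy Assumptions 1 and 2. Every sequence generated by Algorithm 1 with the Goldstein, Wolfe, strong Wolfe or Armijo rule converges strongly to a minimizer of $f$. Moreover, with $\Delta_0=f(u_0)-\min f$,*
$$\sum_{k\ge0}\|u_{k+1}-u_k\|\le\max\{R,\|u_0-z\|\}\,\exp\Big(c+\frac cR\int_0^{2\Delta_0}\frac{w_n(t)}t\,dt\Big)<\infty, \tag{11}$$
*where $c$ depends only on $n$ and $\sigma\theta$.*

**Proof.** We may assume that $z=0$ and $\Delta_0>0$. Put $\Delta_k=f(u_k)-\min f$ and $t_j=2^{-j}\Delta_0$. By Theorem 1 there is a first index $k_j$ with $\Delta_{k_j}\le t_j$. Define
$$x_j=u_{k_j}\in L_{t_j},\qquad\ell_j=\sum_{k_j\le k<k_{j+1}}\alpha_k .$$
The block $k_j\le k<k_{j+1}$ may be empty. The length of the whole sequence is $\sum_j\ell_j$.

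*Step 1: the length of one block.* Let $k_j\le k<k_{j+1}$. For every $v\in L_{t_{j+2}}$,
$$\langle g_k,u_k-v\rangle\ge f(u_k)-f(v)\ge t_{j+1}-t_{j+2}=t_j/4 .$$
Hence $\|g_k\|\operatorname{dist}(u_k,L_{t_{j+2}})\ge t_j/4$. Put
$$m_k=\operatorname{dist}(x_j,L_{t_{j+2}})+\sum_{k_j\le i<k}\alpha_i,$$
which is at least $\operatorname{dist}(u_k,L_{t_{j+2}})$. By (5),
$$m_{k+1}-m_k=\alpha_k\le\frac{4(\Delta_k-\Delta_{k+1})}{\gamma t_j}\,m_k .$$
Over the block, the coefficients of $m_k$ have sum at most $4/\gamma$. With $G=e^{4/\gamma}$ we conclude that
$$\ell_j\le G\operatorname{dist}(x_j,L_{t_{j+2}}). \tag{12}$$

*Step 2: rescaling.* We do not yet know that the iterates are bounded, and Assumption 2 concerns only $B(0,R)$. To deal with both points, put
$$D_j=\max\{R,\|u_0\|\}+\sum_{i<j}\ell_i,\qquad\lambda_j=\frac{\ell_j}{D_j},$$
$$y_j=\frac{x_j}{D_j},\qquad C_j=(D_j^{-1}L_{t_j})\cap B(0,1).$$
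Since $\|x_j\|\le D_j$, we have $y_j\in C_j$. The level sets are convex and contain $0$, and $R\le D_j\le D_{j+1}$. Therefore
$$C_{j+1}\subset C_j,\qquad C_{j+2}\subset D_j^{-1}L_{t_{j+2}},\qquad RC_j\subset L_{t_j}\cap B(0,R).$$
The last two inclusions, together with (12), give
$$\lambda_j\le G\operatorname{dist}(y_j,C_{j+2}),\qquad b_n(C_j)\le w_n(t_j)/R . \tag{13}$$
Also,
$$\|y_{j+1}-y_j\|\le\frac{\ell_j}{D_{j+1}}+\|x_j\|\Big(\frac1{D_j}-\frac1{D_{j+1}}\Big)\le2\lambda_j . \tag{14}$$

*Step 3: summation.* Apply Proposition 1 with $\varepsilon=1/(8G)$, once to the even indices $j\le N$ and once to the odd ones. Adding the results and using (13) and (14), we get
$$\frac1G\sum_{j=0}^N\lambda_j\le4\varepsilon\sum_{j=0}^N\lambda_j+A\Big(4+\frac1R\sum_{j\ge0}w_n(t_j)\Big).$$
The first term on the right is half of the left side. Since $w_n$ is nondecreasing, it follows that
$$\sum_{j\ge0}\lambda_j\le2GA\Big(4+\frac1{R\log2}\int_0^{2\Delta_0}\frac{w_n(t)}t\,dt\Big).$$
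The integral is finite by Assumption 2 and the bound $w_n\le2R$. As $D_{j+1}=D_j(1+\lambda_j)$, we obtain $\sum_j\ell_j\le D_0\exp(\sum_j\lambda_j)$, which is (11).

Thus $(u_k)$ is a Cauchy sequence. Its limit is a minimizer by Theorem 1. □

**Corollary 1.** *Let $f$ be convex and Fréchet differentiable on a real Banach space, and suppose that the Gårding inequality (4) holds near one minimizer. Then every sequence generated by Algorithm 1 has finite length and converges strongly to a minimizer.*

This follows from Lemma 1 and Theorem 2. The case $T=0$, $\theta=1$ contains Theorems 3–6 of [7].

**Remark 1.** Theorem 2 is false for exact line search. In the plane $w_2=0$, and [4, Section 5.3] gives a smooth convex function there for which exact steepest descent is bounded and does not converge.

The theorem does apply to exact steps if $f$ is also a polynomial of degree at most $m\ge2$ on every line. Indeed, Markov's inequality on $[0,\alpha_k]$ then gives $\alpha_k|\phi_k'(0)|\le m^2(\phi_k(0)-\phi_k(\alpha_k))$. So the exact step satisfies the strong Wolfe rule with $\sigma=m^{-2}$.

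**Remark 2.** The growth condition of [3] amounts to the Dini condition for $\sup_{v\in L_t}\operatorname{dist}(v,L_0)$. Under that condition, finite length follows directly from (12). Neither it nor Assumption 2 implies the other: the former allows infinite-dimensional solution sets, and the latter allows arbitrarily slow growth.

## 5. Sharpness of the Dini condition

Call $\rho:[0,\infty)\to[0,\infty)$ a *gauge* if it is continuous and concave, $\rho(0)=0$, and $\rho(t)\ge\sqrt t$. The last requirement is mild, since adding $\sqrt t$ to a function does not affect the Dini condition.

**Theorem 3.** *There is a uniformly convex and uniformly smooth space $E$, isomorphic to $\ell^2$, with the following property. Let $\rho$ be a gauge with $\int_0^1\rho(t)\,dt/t=\infty$, and let $\sigma\in(0,\frac12)$ and $\beta\in(\sigma,1)$. Then there exist:*

1. *a convex functional $f$ on $E$ with Lipschitz derivative and a minimizer at $0$, such that $w_n(t)=O(\rho(t))$ for all $n\ge1$ and $R>0$;*
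2. *a bounded sequence generated for $f$ by Algorithm 1 with $\theta=1$, satisfying both the Goldstein and the strong Wolfe rule, which does not converge even weakly.*

**Proof.** *The space.* Let $(e_k)_{k\ge0}$ be the usual basis of $\ell^2$. For $x=(b,g)\in\mathbb R\times\ell^2$ put
$$\Theta(g)=\sum_{i\ge0}g_i^2g_{i+1},\qquad Q(x)=|x|^4+\tfrac16\,b\,\Theta(g).$$
The form $b\,\Theta(g)$ is the diagonal of a four-linear form of norm at most one, so its Hessian has norm at most $12|x|^2$. The Hessian of $|x|^4$ is at least $4|x|^2\,\mathrm{Id}$. Hence $Q''(x)\ge2|x|^2\,\mathrm{Id}$.

Since $Q$ is an even homogeneous polynomial comparable to $|x|^4$, it follows that $Q^{1/4}$ is an equivalent norm, uniformly convex and uniformly smooth. Let $E$ be $\mathbb R\times\ell^2$ with the norm dual to $Q^{1/4}$. It has the same two properties.

A nonzero functional $(0,g)$ attains its norm at exactly one unit vector of $E$, namely the gradient of $Q^{1/4}$ at $(0,g)$:
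$$\Big(\frac{\Theta(g)}{24|g|^3},\ \frac g{|g|}\Big). \tag{15}$$

*The functional.* The inverse $\delta=\rho^{-1}$ is convex and satisfies $\delta(r)\le r^2$. Define
$$\Psi(r)=\int_0^r\frac{\delta(2s)}s\,ds .$$
The integrand is nondecreasing and tends to $0$ as $s\to0$. So $\Psi$ is convex and $\delta(r)\le\Psi(r)\le\delta(2r)$. Almost everywhere,
$$\Psi''(s)\le2\delta'(2s)/s\le\delta(4s)/s^2\le16 .$$
Thus $y\mapsto\Psi(|y|)$ has a Lipschitz gradient on $\ell^2$.

Let $\kappa\in(0,\frac12)$ and signs $\epsilon_k=\pm1$ be given; they will be chosen below. Put
$$r_k=\tfrac12\rho(\kappa^k),\qquad y_k=\epsilon_kr_ke_k,\qquad d_k=y_k-y_{k+1}.$$
Then $r_k\downarrow0$ and $\kappa^k=\delta(2r_k)\le4r_k^2$. The divergence of the Dini integral gives $\sum r_k=\infty$. Define
$$\nu_k=\frac{2d_k}{|d_k|^2}-\frac{\kappa y_k}{r_k^2},\qquad l_k(y)=1-\kappa+\nu_k\cdot(y-y_k).$$
We have $l_k(y_k)=1-\kappa$, while for $j\ne k$
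$$l_k(y_j)\le l_k(0)=1-\frac{2r_k^2}{r_k^2+r_{k+1}^2}\le0 . \tag{16}$$
Let $\chi(0)=0$ and $\chi'(s)=\min\{1,s_+/\kappa\}$, and set
$$f(a,y)=F(y)=\Psi(|y|)+\sum_{k\ge0}\kappa^{k-1}\chi(l_k(y)).$$

Each term of the series is convex and nonnegative, and vanishes at $0$ together with its gradient. The vector $\nu_k$ is supported on the coordinates $k,k+1$ and has norm at most $3/r_k$. Hence
$$\sum_k\kappa^{k-2}(\nu_k\cdot h)^2\le72\kappa^{-2}|h|^2\qquad(h\in\ell^2).$$
As $\chi'$ is $\kappa^{-1}$-Lipschitz, the partial sums have uniformly Lipschitz gradients. So $F$ is finite and convex, has a Lipschitz gradient, and $\min F=F(0)=0$.

Since $F(y)\ge\delta(|y|)$, we have $L_t\subset\mathbb R\times\{|y|\le\rho(t)\}$. Every two-dimensional subspace contains a nonzero vector $(0,y)$. Therefore $w_n(t)\le w_1(t)=O(\rho(t))$ for $n\ge1$.

*The sequence.* By (16), only the $k$-th term of the series contributes at $y_k$. Since $\Psi'(r_k)=\kappa^k/r_k$ and $0\le\Psi(r_k)\le\kappa^k$,
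$$\nabla F(y_k)=\frac{2\kappa^{k-1}d_k}{|d_k|^2},\qquad F(y_k)=\kappa^{k-1}\big(1+O(\kappa)\big),$$
with an absolute implied constant.

By (15), a steepest descent step of length $\alpha_k=|d_k|$ takes $u_k=(a_k,y_k)$ to $u_{k+1}=(a_{k+1},y_{k+1})$, where
$$a_{k+1}-a_k=-\frac{\Theta(d_k)}{24|d_k|^2}=\epsilon_{k+1}\,\frac{r_k^2r_{k+1}}{24(r_k^2+r_{k+1}^2)} . \tag{17}$$
For this step, $\alpha_k\phi_k'(0)=-2\kappa^{k-1}$, and
$$\frac{\phi_k(\alpha_k)-\phi_k(0)}{\alpha_k\phi_k'(0)}=\frac12+O(\kappa),\qquad\Big|\frac{\phi_k'(\alpha_k)}{\phi_k'(0)}\Big|=\frac{\kappa\, r_{k+1}^2}{|d_{k+1}|^2}\le\kappa .$$
Fix $\kappa$ so small that the Goldstein and strong Wolfe rules hold. This choice does not depend on the signs.

The absolute value of the increment (17) is also independent of the signs, and it lies between $r_{k+1}/48$ and $r_{k+1}/24$. These numbers tend to zero and have infinite sum. Starting from $a_0=0$, choose the signs so that $a_k$ increases until it exceeds $1$, then decreases until it is negative, and so on. The sequence $(u_k)$ is bounded, and its first coordinate does not converge. □

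Consequently, bounds on all the widths together give nothing beyond Assumption 2.

**Corollary 2.** *Let $\rho_1\ge\rho_2\ge\cdots$ be gauges. Fix $\theta$ and one of the Goldstein, Wolfe and strong Wolfe rules, with its parameters. The following are equivalent.*

1. *In every Banach space, all sequences generated by Algorithm 1 converge strongly whenever $f$ satisfies Assumption 1 and, for some minimizer and some radius, $w_n(t)=O(\rho_n(t))$ as $t\to0$ for each $n\ge1$.*
2. *$\int_0^1\rho_n(t)\,dt/t<\infty$ for some $n$.*

**Proof.** The second statement implies the first by Theorem 2. Suppose that all the integrals diverge.

We choose $1=t_1>t_1'>t_2>t_2'>\cdots$ inductively. Let $\tilde\rho_n$ equal $\rho_n$ on $[0,t_n]$, continued by a tangent line at $t_n$. Given $t_n$, choose $t_n'$ with $\int_{t_n'}^{t_n}\rho_n(t)\,dt/t\ge1$. The slopes of a gauge tend to infinity at $0$, so we can take $t_{n+1}$ small enough that $\tilde\rho_{n+1}\ge\rho_1$ on $[t_n',\infty)$.

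Then $\rho=\inf_n\tilde\rho_n$ is a gauge, with $\rho\le\rho_n$ on $[0,t_n]$ and $\rho=\rho_n$ on $[t_n',t_n]$. Its Dini integral diverges. Theorem 3 applied to $\rho$ shows that the first statement fails. □

## 6. Conclusions

For convex Fréchet differentiable objectives and the four inexact rules, a Dini condition on one width of the level sets, near one minimizer, gives finite length and strong convergence in every Banach space. For the Goldstein and Wolfe rules this condition is optimal in the sense of Corollary 2. We have not determined whether it is optimal for the Armijo rule, whose steps are bounded by $\|f'(u_k)\|$.

## 7. Appendix

**Proof of Lemma 1.** 1. Let $h$ be one of the directions given by the hypothesis. Take $v,v'\in L_t\cap B(z,R)$ with $v-v'\in\mathbb Rh$, and put $m=(v+v')/2$. Integrating (1) along $[m,v]$, as in [7, Lemma 1], gives
$$f(v)\ge f(m)+\langle f'(m),v-m\rangle+\frac{\|v-m\|^p}{Cp}.$$
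Add the same inequality for $v'$ and use $f(m)\ge\min f$. This yields $\|v-v'\|\le2(Cpt)^{1/p}$. Every $(n+1)$-dimensional subspace contains such a direction $h$, so $w_n(t)\le2(Cpt)^{1/p}$.

2. The adjoint of $T$ is compact. So the image of the dual unit ball under it has a finite $\frac12$-net $\psi_1,\dots,\psi_n\in E'$. On $Z=\bigcap_i\ker\psi_i$ we have $\|Th\|\le\frac12\|h\|$. Hence (4) gives (1), with constant $2C$, for $v,v'\in B(z,R)$ with $v-v'\in Z$. Every $(n+1)$-dimensional subspace meets $Z\setminus\{0\}$, so the first condition holds.

3. The operator $f''(z)$ is self-adjoint, nonnegative and Fredholm. The orthogonal complement $Z$ of its kernel therefore has finite codimension, and $\langle f''(z)h,h\rangle\ge2c\|h\|^2$ on $Z$ for some $c>0$. By continuity, $\langle f''(v)h,h\rangle\ge c\|h\|^2$ for $h\in Z$ and $v$ in some ball $B(z,R)$. Integration gives (1) with $p=2$ for $v,v'\in B(z,R)$ with $v-v'\in Z$. Again the first condition holds. □
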